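# Full Empirical Likelihood for Area under the ROC Curve using Ranked Set Samples: A Sharp Threshold at Nine Cycles

Claude

*Autonomous unpublished manuscript*

## Summary

Empirical likelihood (EL) methods for the area under a receiver operating characteristic curve (AUC) usually avoid reweighting both samples, because the resulting problem is not convex. In this article, we determine when this is a real obstacle for ranked set samples. For a balanced design with $k$ and $l$ cycles, we show that the full EL has a unique constrained maximizer and is log-concave in the AUC, for all data and all set sizes, if and only if $(\sqrt k-1)(\sqrt l-1)\le 4$. Under this condition it can be computed in polynomial time. For every other pair $(k,l)$, approximating it is NP-hard when the set sizes are part of the input. With equal numbers of cycles, the transition lies between nine and ten. We also give a checkable condition for unbalanced designs, and a product formula for the maximizer when the rank strata are pooled.

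## 1 Introduction

Let $X$ and $Y$ be continuous test results of a non-diseased and a diseased subject, with distribution functions $F$ and $G$. The accuracy of the test is commonly summarized by the area under its receiver operating characteristic curve (AUC), which equals $\delta=P(X<Y)$ [1]. Empirical likelihood (EL) [2] assesses a value of $\delta$ by maximizing the nonparametric likelihood over all reweightings of the data with that AUC. For a mean, the analogous problem is convex. For the AUC, the constraint is bilinear.

This difficulty has been handled in three ways. First, the likelihood can be replaced by a convex substitute. Qin and Zhou [3] fix $F$ at its empirical estimate, Jing et al. [4] use jackknife pseudo-values, and Yu et al. [5] weight pairs of observations. Second, the constraint can be linearized, as in Wood et al. [6] and in Lam and Qian [7], who regard the multi-sample problem as intractable in general. Lastly, for two simple random samples, the exact problem can be attacked numerically. Troendle [8] reduces the score equations to one unknown by a recursion, and the package emplikAUC [9] implements the two-sample EL. We know of no finite-sample result that says when a solution of the multi-sample score equations is the global maximizer, or whether the problem is in fact hard.

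Ranked set sampling (RSS) [10] uses inexpensive rankings to divide each sample into independent rank strata. Moon et al. [11] extend the method of Qin and Zhou to RSS. Their likelihood reweights one sample only and does not normalize the strata separately. It therefore needs a scale factor, and they observe that the interval depends on which population serves as the reference. The full EL, which reweights every stratum of both samples, has neither feature.

We ask for which ranked set designs the full EL can be reliably maximized. For balanced designs, we find an exact threshold in the numbers of cycles that governs uniqueness, log-concavity and computational complexity. The positive results come from reducing each pair of strata to a function of two variables. The hardness proof uses a configuration with two optimal states as a binary variable, an idea we borrow from Sly's work on the hard-core model [12].

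Section 2 defines the likelihood and states the results. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Methods

### 2.1 Ranked Set Sampling and the Full Empirical Likelihood

Let $m$ and $n$ be the set sizes. The non-diseased observations $X_a$ form strata $\mathcal X_1,\dots,\mathcal X_m$ of sizes $k_i\ge2$. The diseased observations $Y_b$ form strata $\mathcal Y_1,\dots,\mathcal Y_n$ of sizes $l_r\ge2$. Write $n_x=\sum k_i$, $n_y=\sum l_r$ and $N=n_x+n_y$. In balanced RSS (BRSS), $k_i=k$ and $l_r=l$ are the numbers of cycles. We assume that there are no ties and put $\phi_{ab}=1\{X_a<Y_b\}$.

All observations are independent. Under consistent ranking, the stratum distributions satisfy $F=m^{-1}\sum F_{[i]}$ and $G=n^{-1}\sum G_{[r]}$. We impose no model on the ranking errors, so we use positive weights $p_a,q_b$ that sum to one within each stratum. Define

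$$
L(p,q)=\sum_i\sum_{a\in\mathcal X_i}\log(k_ip_a)+\sum_r\sum_{b\in\mathcal Y_r}\log(l_rq_b),\qquad T(p,q)=\sum_{a,b}\phi_{ab}p_aq_b .
$$

The reweighted data have AUC $T/(mn)$. We have $L\le0$, with equality only for uniform weights, which give the Mann–Whitney estimate $\widehat\delta$. The full empirical log-likelihood ratio is

$$
\ell(\delta)=-2\max\{L(p,q):T(p,q)=mn\delta\}.\tag{1}
$$

Let $\delta_{\min}$ be the proportion of pairs $(i,r)$ for which $\phi_{ab}=1$ throughout $\mathcal X_i\times\mathcal Y_r$. Let $\delta_{\max}$ be the proportion for which $\phi_{ab}=1$ somewhere in $\mathcal X_i\times\mathcal Y_r$. We exclude the trivial case $\delta_{\min}=\delta_{\max}$, so that (1) is defined on $(\delta_{\min},\delta_{\max})$.

With Lagrange multiplier $\lambda$, the score equations say that

$$
\frac1{p_a}+\lambda\sum_b\phi_{ab}q_b\quad\text{and}\quad\frac1{q_b}+\lambda\sum_a\phi_{ab}p_a\quad\text{are constant within each stratum.}\tag{2}
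$$

We call the full EL *regular* on an interval if two properties hold there.

1. For each $\delta$, exactly one pair $(p,q)$ with $T=mn\delta$ solves (2) for some $\lambda$, and this pair is the unique maximizer in (1).
2. The function $\ell$ is convex.

When no interval is named, we mean $(\delta_{\min},\delta_{\max})$.

### 2.2 Full Empirical Likelihood for AUC with Balanced RSS

The behavior of (1) is decided by the inequality

$$
(\sqrt k-1)(\sqrt l-1)\le4.\tag{3}
$$

For $k\le l$, it gives the following limits.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Largest $l$ | 113 | 41 | 25 | 17 | 14 | 11 | 10 | 9 |

**Theorem 1.** *Consider BRSS with $k$ and $l$ cycles.*

*(i) If (3) holds, the full EL is regular for all set sizes and all data.*

*(ii) If (3) fails, there is a data set for which $\ell$ is not convex and (1) has more than one maximizer at some $\delta$. When $k=l\ge10$, one can take $m=n=2$.*

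The next theorem shows that the same inequality separates easy from hard computation. The input is the ordered list of observations with their stratum labels, together with a rational $\delta$. Let $\gamma=\min(\delta-\delta_{\min},\delta_{\max}-\delta)$.

**Theorem 2.** *Fix $k$ and $l$, and let the set sizes be arbitrary.*

*(i) If (3) holds, $\ell(\delta)$ can be computed within an additive error $\varepsilon$ in time polynomial in $N$, $1/\varepsilon$ and $1/\gamma$.*

*(ii) If (3) fails, then for every fixed $\theta\in(0,1)$ it is NP-hard, under Turing reductions, to compute $\ell(\delta)$ within an additive error $N^{1-\theta}$. This holds even when $\gamma\ge1/(mn)$.*

The algorithm in (i) alternates between the two samples. Each step solves one monotone scalar equation per stratum.

### 2.3 Full Empirical Likelihood for AUC with Unbalanced RSS

The positive results extend to unbalanced designs, and sufficient overlap between strata can replace the bound on their sizes. Let $\widehat P_{ir}$ be the proportion of $\mathcal X_i$ lying below the largest observation of $\mathcal Y_r$. Let $\widehat Q_{ir}$ be the proportion of $\mathcal Y_r$ lying above the smallest observation of $\mathcal X_i$.

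**Theorem 3.** *Assume that each pair $(i,r)$ satisfies at least one of the following conditions:*

*(a) $(\sqrt{k_i}-1)(\sqrt{l_r}-1)\le4$;*

*(b) $\widehat P_{ir}+\widehat Q_{ir}\ge1$ or $\widehat P_{ir}=\widehat Q_{ir}=0$.*

*Then the full EL is regular on $[\widehat\delta,\delta_{\max})$. If the negated observations satisfy the assumption, it is regular on $(\delta_{\min},\widehat\delta\,]$. If every pair satisfies (a), the conclusion of Theorem 2(i) also holds.*

Condition (b) can be checked directly from the data. Suppose that $m$ and $n$ are fixed and that the stratum distributions have a common support. Then $\widehat P_{ir}$ and $\widehat Q_{ir}$ tend to one as the strata grow, and the same is true after negation. The full EL is therefore regular with probability tending to one.

### 2.4 Pooled Strata and Confidence Intervals

An intermediate likelihood reweights both samples but pools the strata of each. Following the pseudo-EL of Chen and Sitter [13], put $c_a=n_x/(mk_i)$ on $\mathcal X_i$ and $d_b=n_y/(nl_r)$ on $\mathcal Y_r$. Define

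$$
\ell_0(\delta)=-2\max\Big\{\sum_ac_a\log\frac{n_xp_a}{c_a}+\sum_bd_b\log\frac{n_yq_b}{d_b}:\ \sum_ap_a=\sum_bq_b=1,\ T(p,q)=\delta\Big\}.\tag{4}
$$

For simple random samples, where $m=n=1$, we have $\ell_0=\ell$. Let

$$
S(z)=\sum_{Y_b\le z}d_b-\sum_{X_a\le z}c_a,\qquad t_0=-\min\{S(z):\min_aX_a\le z<\max_bY_b\}.
$$

**Theorem 4.** *Assume $0<\widehat\delta<1$. For $t>t_0$, define probability vectors by*

$$
p_a(t)\propto c_a\prod_{b:\,Y_b>X_a}\Big(1+\frac{d_b}{t+S(Y_b-)}\Big),\qquad q_b(t)\propto d_b\prod_{a:\,X_a<Y_b}\Big(1+\frac{c_a}{t+S(X_a)}\Big).\tag{5}
$$

*Then $t\mapsto T(p(t),q(t))$ is a decreasing bijection from $(t_0,\infty)$ onto $(\widehat\delta,1)$, and (5) is the unique maximizer in (4) at the corresponding $\delta$. Values $\delta<\widehat\delta$ are obtained by negating the observations.*

After sorting, (5) takes $O(N)$ arithmetic operations. For simple random samples, the reduction to one unknown goes back to Troendle [8]. Theorem 4 gives explicit weights and a monotone equation, so bisection finds the global maximizer.

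For completeness, we record the calibration of both statistics. It follows the standard multi-sample theory [2, 7], and we claim no novelty for it. Let $V^{10}_a=\sum_b\phi_{ab}d_b/n_y$ and $V^{01}_b=\sum_a\phi_{ab}c_a/n_x$, with stratum means $\overline V^{10}_i$ and $\overline V^{01}_r$. Put

$$
W=\sum_i\sum_{a\in\mathcal X_i}\frac{(V^{10}_a-\overline V^{10}_i)^2}{(mk_i)^2}+\sum_r\sum_{b\in\mathcal Y_r}\frac{(V^{01}_b-\overline V^{01}_r)^2}{(nl_r)^2},
$$

$$
W_0=\sum_a\frac{c_a(V^{10}_a-\widehat\delta)^2}{n_x^2}+\sum_b\frac{d_b(V^{01}_b-\widehat\delta)^2}{n_y^2}.
$$

**Proposition 1.** *Let the ranking be consistent and the true AUC be $\delta_0$. Fix $m$ and $n$, and let $N\to\infty$ with every $k_i/N$ and $l_r/N$ tending to a positive limit. Assume that $G(X_a)$ or $F(Y_b)$ has positive variance in at least one stratum. Then $\ell(\delta_0)$ and $(W_0/W)\ell_0(\delta_0)$ both converge in distribution to $\chi^2_1$.*

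Thus $\{\delta:\ell(\delta)\le\chi^2_{1,1-\alpha}\}$ is an asymptotic confidence interval that needs no scale factor and no reference population.

## 3 Examples

### 3.1 Nine and Ten Cycles

Let $k=l$, and arrange one stratum from each population in the order

$$
\underbrace{Y\cdots Y}_{k-1}\ X\ Y\ \underbrace{X\cdots X}_{k-1}.\tag{6}
$$

By Lemma 1 below, the solutions of (2) with $\lambda>0$ correspond to the positive roots of $\mu(t)=\lambda$, where $\mu(t)=t(t+k)^2/(t+1)^2$. The two middle observations then have weight $P=(t+1)/(t+k)$.

The derivative $\mu'(t)$ has the sign of $t^2-(k-3)t+k$. For $k=9$, this is $(t-3)^2$, and the solution is unique. For $k=10$, it is $(t-2)(t-5)$, and there are three solutions whenever $31.25<\lambda<32$.

### 3.2 Nonuniqueness inside a 95% Confidence Interval

Take $m=n=2$ and $k=l=20$, one of the designs simulated in [11]. Place two copies of (6) one after the other, so that $\widehat\delta=0.25125$.

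Let $s$ be the product of the two middle weights in one copy. For given $s$, the best choice makes both weights equal to $P=\sqrt s$. The copy then contributes

$$
g(s)=2\log(20P)+38\log\{(1-P)/0.95\}
$$

to $L$, and $g'(s)=-\mu(t)$. At $P=0.11$ we have $t=120/89$ and $t^2-17t+20<0$, so $g''>0$.

Now take $\delta=(1+2\cdot0.11^2)/4=0.25605$. Since $g''>0$, treating the two copies equally is not optimal. Exchanging the copies therefore turns any maximizer into a different one. Yet

$$
\ell(\delta)<-4g(0.11^2)<3.61<\chi^2_{1,0.95}.
$$

Negating the data gives the same example with $\widehat\delta=0.74875$.

## 4 Discussion

We have characterized the numbers of cycles for which the full EL of the AUC is always well behaved. Bilinearity alone causes no computational difficulty, since Theorem 4 solves the unstratified problem for every sample size. Hardness arises when many separately normalized strata are each large enough to have two competing optimal weightings.

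In practice, a solution of the score equations can be accepted as the global maximizer whenever Theorem 3 applies. Otherwise, Theorem 4 and Proposition 1 give an interval that is easy to compute and treats the two populations symmetrically.

The negative results concern worst-case data. Nonuniqueness already occurs with set size two and inside the usual interval. The hardness proof, however, uses growing set sizes and large values of $\ell$. It does not show hardness for fixed set sizes or for the endpoints of a 95% interval. We have also not compared the finite-sample coverage of $\ell$, $\ell_0$ and the plug-in method.

## Appendix A Proof of Theorems

Let $\psi(x)=x-\log(1+x)$ for $x>-1$. This function is convex and nonnegative, vanishes only at zero, and satisfies

$$
\psi(x)+\psi(y)+xy=\psi(x+y+xy)\ge0,\qquad \psi(x)\ge\frac{x^2}{2\max(1,1+x)}.\tag{A1}
$$

Also write $f_K(s)=\log s+(K-1)\log(1-s)$ and $\Lambda(\lambda)=\max_{p,q}(L+\lambda T)$.

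**Lemma 1.** *Let $K,M>1$ and $u,v,\mu_0>0$, and define*

$$
\Theta(s,s')=uf_K(s)+vf_M(s')+\mu_0ss'\quad\text{on }(0,1)^2.
$$

*Its stationary points are $\big(\frac{t+u}{t+uK},\frac{t+v}{t+vM}\big)$, where $t>0$ solves*

$$
\mu(t):=\frac{t(t+uK)(t+vM)}{(t+u)(t+v)}=\mu_0 .
$$

*(i) If $(\sqrt K-1)(\sqrt M-1)\le4$, there is exactly one stationary point, and it is the unique maximizer.*

*(ii) Otherwise, there are positive integers $u,v$ for which $\mu'(t)<0$ at some $t>0$. If $K=M$, one can take $u=v=1$.*

*Proof.* The stationarity equations are

$$
u\,\frac{Ks-1}{1-s}=v\,\frac{Ms'-1}{1-s'}=\mu_0ss'.
$$

Calling the common value $t$ gives the first claim. Next,

$$
\frac{t\mu'(t)}{\mu(t)}=1-h_K(t/u)-h_M(t/v),\qquad h_K(w)=\frac{(K-1)w}{(w+1)(w+K)}.
$$

The maximum of $h_K$ is $(\sqrt K-1)/(\sqrt K+1)$, attained only at $w=\sqrt K$. The maxima of $h_K$ and $h_M$ sum to at most one exactly when $(\sqrt K-1)(\sqrt M-1)\le4$. In that case, $\mu$ increases strictly from $0$ to $\infty$. Since $\Theta\to-\infty$ at the boundary, (i) follows.

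For (ii), choose $u/v$ close to $\sqrt{M/K}$ and take $t=u\sqrt K$. ∎

Let $a_i$ index the smallest observation of $\mathcal X_i$, and let $b_r$ index the largest observation of $\mathcal Y_r$. For arbitrary positive coefficients $c_a,d_b$, define

$$
\mathcal L(p,q)=\sum_ac_a\log p_a+\sum_bd_b\log q_b+\lambda T(p,q),
$$

$$
K_i=\sum_{a\in\mathcal X_i}c_a/c_{a_i},\qquad M_r=\sum_{b\in\mathcal Y_r}d_b/d_{b_r}.
$$

Here the weights sum to one within each stratum. For unit coefficients, $K_i=k_i$, $M_r=l_r$, and $\mathcal L$ differs from $L+\lambda T$ by a constant.

**Lemma 2.** *Let $\lambda>0$. Assume either that $(\sqrt{K_i}-1)(\sqrt{M_r}-1)\le4$ for all $(i,r)$, or that the coefficients equal one and the assumption of Theorem 3 holds. Then $\mathcal L$ has exactly one stationary point, and it is the unique maximizer.*

*Proof.* A maximizer exists and is stationary, because $\mathcal L\to-\infty$ at the boundary. Let $(p,q)$ and $(p',q')$ be stationary. By symmetry, it suffices to show that $\mathcal L(p,q)\ge\mathcal L(p',q')$, with equality only when the two points coincide.

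*Step 1: a bound on the stratum multipliers.* For a pair $(i,r)$, let

$$
A_{ir}=\{a\in\mathcal X_i:X_a<Y_{b_r}\},\qquad B_{ir}=\{b\in\mathcal Y_r:Y_b>X_{a_i}\}.
$$

Within $\mathcal X_i\times\mathcal Y_r$, the kernel $\phi$ vanishes outside $A_{ir}\times B_{ir}$. Let $P_{ir},Q_{ir}$ be the masses of these sets under $(p,q)$, and let $P'_{ir},Q'_{ir}$ be their masses under $(p',q')$. Call the pair *active* if $P_{ir},Q_{ir}\in(0,1)$.

With $\alpha_i=c_{a_i}/p_{a_i}$ and $\beta_r=d_{b_r}/q_{b_r}$, stationarity gives, for $a\in\mathcal X_i$ and $b\in\mathcal Y_r$,

$$
\frac{c_a}{p_a}=\alpha_i+\lambda\sum_{r'}\sum_{b'\in B_{ir'}}(1-\phi_{ab'})q_{b'},\qquad
\frac{d_b}{q_b}=\beta_r+\lambda\sum_{i'}\sum_{a'\in A_{i'r}}(1-\phi_{a'b})p_{a'}.\tag{A2}
$$

Multiply the first equation by $p_a$ and sum over $\mathcal X_i$. Keeping only the terms with $a\notin A_{ir}$ in the double sum, we obtain

$$
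\alpha_i(K_ip_{a_i}-1)\ge\lambda\sum_r(1-P_{ir})Q_{ir}.
$$

If $(i,r)$ is active, then $K_iP_{ir}\ge K_ip_{a_i}>1$. The same argument applies to $\mathcal Y_r$. For active pairs, the numbers

$$
w_{ir}=\frac{K_iP_{ir}-1}{1-P_{ir}},\qquad \tilde w_{ir}=\frac{M_rQ_{ir}-1}{1-Q_{ir}}
$$

are therefore positive, and

$$
\alpha_i\ge\lambda\sum_{r:\,(i,r)\text{ active}}\frac{Q_{ir}}{w_{ir}},\qquad
\beta_r\ge\lambda\sum_{i:\,(i,r)\text{ active}}\frac{P_{ir}}{\tilde w_{ir}}.\tag{A3}
$$

*Step 2: decomposition into pairs of strata.* Put $x_a=p'_a/p_a-1$ and $y_b=q'_b/q_b-1$. The linear terms cancel by stationarity, so

$$
\mathcal L(p,q)-\mathcal L(p',q')=\sum_ac_a\psi(x_a)+\sum_bd_b\psi(y_b)-\lambda\sum_{a,b}\phi_{ab}p_aq_bx_ay_b .
$$

Let $E_i=\sum_{\mathcal X_i}p_a\psi(x_a)$ and $\tilde E_r=\sum_{\mathcal Y_r}q_b\psi(y_b)$. Substituting (A2) gives

$$
\mathcal L(p,q)-\mathcal L(p',q')=\sum_i\alpha_iE_i+\sum_r\beta_r\tilde E_r+\lambda\sum_{i,r}\Gamma_{ir}.\tag{A4}
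$$

To describe $\Gamma_{ir}$, drop the subscripts $ir$ and write $\xi=P'-P$ and $\zeta=Q'-Q$. Then

$$
\begin{aligned}
\Gamma={}&\sum_{A\times B}(1-\phi_{ab})p_aq_b\{\psi(x_a)+\psi(y_b)+x_ay_b\}\\
&+Q\sum_{\mathcal X_i\setminus A}p_a\psi(x_a)+P\sum_{\mathcal Y_r\setminus B}q_b\psi(y_b)-\xi\zeta .
\end{aligned}
$$

The first sum is nonnegative by (A1). Hence $\Gamma\ge0$ whenever $\xi\zeta=0$, which covers every inactive pair. For an active pair, Jensen's inequality gives

$$
\Gamma\ge Q(1-P)\psi\Big(\frac{-\xi}{1-P}\Big)+P(1-Q)\psi\Big(\frac{-\zeta}{1-Q}\Big)-\xi\zeta.\tag{A5}
$$

*Step 3: active pairs satisfying the size condition.* Write $K=K_i$ and $M=M_r$. By Jensen's inequality,

$$
E_i\ge P\psi(\xi/P)+(1-P)\psi\{-\xi/(1-P)\}.
$$

Since $(1+w)(1-P)=(K-1)P$ and $f_K'(P)=-w/P$, we get

$$
\begin{aligned}
Q(1-P)\psi\Big(\frac{-\xi}{1-P}\Big)+\frac QwE_i
&\ge\frac{PQ}w\Big\{\psi\Big(\frac\xi P\Big)+(K-1)\psi\Big(\frac{-\xi}{1-P}\Big)\Big\}\\
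&=\frac{PQ}w\{f_K(P)-f_K(P')\}-Q\xi .
\end{aligned}
$$

Combine this with its counterpart for $\mathcal Y_r$ and with (A5). Since $Q\xi+P\zeta+\xi\zeta=P'Q'-PQ$,

$$
\Gamma+\frac QwE_i+\frac P{\tilde w}\tilde E_r\ge\Theta(P,Q)-\Theta(P',Q'),\tag{A6}
$$

where $\Theta$ is as in Lemma 1 with $u=PQ/w$, $v=PQ/\tilde w$ and $\mu_0=1$. The point $(P,Q)$ is stationary for this $\Theta$. By Lemma 1(i), the right side of (A6) is nonnegative and vanishes only if $\xi=\zeta=0$.

*Step 4: the remaining active pairs.* For these pairs, the coefficients equal one and $\widehat P+\widehat Q\ge1$. By (A2), within each stratum $p_a$ is nonincreasing in $X_a$ and $q_b$ is nondecreasing in $Y_b$. The same holds for $(p',q')$. Thus $P,P'\ge\widehat P$ and $Q,Q'\ge\widehat Q$. From (A1) and (A5),

$$
\Gamma\ge\frac{\widehat Q\,\xi^2}{2(1-\widehat P)}+\frac{\widehat P\,\zeta^2}{2(1-\widehat Q)}-\xi\zeta\ge\frac{(\xi-\zeta)^2}2\ge0.
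$$

By (A3) and Steps 2–4, the right side of (A4) is nonnegative. If it is zero, then $\xi=\zeta=0$ for every pair in Step 3, so every $\Gamma_{ir}$ is nonnegative. Now (A4) forces all $E_i$ and $\tilde E_r$ to vanish, and $(p',q')=(p,q)$. ∎

**Proof of Theorems 1(i), 2(i) and 3.** It is enough to prove Theorem 3. Negating the observations replaces $\delta$ by $1-\delta$ and $\lambda$ by $-\lambda$, so we assume $\delta\ge\widehat\delta$.

*Regularity.* Summing (A2) against $p_a$ shows that $\alpha_i\le\sum_{\mathcal X_i}c_a$, and similarly for $\beta_r$. If all coefficients lie in $[1/2,2]$, then (A2) implies that every stationary weight is at least $1/Z$, where $Z=2(2+\lambda)N$.

By Lemma 2, for each $\lambda\ge0$ the equations (2) have one solution $(p_\lambda,q_\lambda)$, which uniquely maximizes $L+\lambda T$. The lower bound on the weights and uniqueness imply that this solution is continuous in $\lambda$. At $\lambda=0$, it has $T=mn\widehat\delta$.

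Let $\gamma_+=\delta_{\max}-\delta$. In each stratum, put mass $1-\gamma_+/4$ on $a_i$ or $b_r$, and spread the remaining mass uniformly over the stratum. These weights satisfy

$$
L\ge-N\log(4/\gamma_+),\qquad T\ge mn(\delta+\gamma_+/2).
$$

For $\bar\lambda=3N\log(4/\gamma_+)/\gamma_+$, it follows that $\Lambda(\bar\lambda)>\bar\lambda mn\delta$. Since $L\le0$, we have $T(p_{\bar\lambda},q_{\bar\lambda})>mn\delta$.

Hence some $\lambda\in[0,\bar\lambda]$ has $T(p_\lambda,q_\lambda)=mn\delta$. Any solution of (2) with $\lambda\ge0$ that meets the constraint is the unique maximizer in (1). Also, $\lambda mn\delta-\Lambda(\lambda)\le\ell(\delta)/2$ for every $\lambda$, with equality at the value just found. Therefore

$$
\ell(\delta)=2\max_{\lambda\ge0}\{\lambda mn\delta-\Lambda(\lambda)\},\tag{A7}
$$

and the maximum is attained in $[0,\bar\lambda]$. This proves convexity.

Finally, consider a solution of (2) with $\lambda<0$. Within each stratum, $p_a$ is a strictly decreasing function of $\sum_b\phi_{ab}q_b$, and $q_b$ is a strictly decreasing function of $\sum_a\phi_{ab}p_a$. Replace first $p$ and then $q$ by uniform weights. Chebyshev's sum inequality gives $T(p,q)\le mn\widehat\delta$, with equality only for uniform weights. Negative multipliers therefore give no further solutions with $\delta\ge\widehat\delta$.

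If regularity holds on both halves of the domain, it holds on their union, because $\ell$ attains its minimum at $\widehat\delta$.

*Algorithm.* Assume (a) for every pair. The function maximized in (A7) is $mn$-Lipschitz, so a grid search reduces the task to approximating $\Lambda(\lambda)$ for $0<\lambda\le\bar\lambda$.

Fix $\tau\in(0,1/2]$. Let $\mathcal L^0$ have coefficients $c^0,d^0$ equal to $1+\tau$ at each $a_i$ and $b_r$, and equal to one elsewhere. Given $(p,q)$, let $p^+$ maximize $\mathcal L^0(\cdot,q)$ and let $q^+$ maximize $\mathcal L^0(p,\cdot)$. Both are found by bisection on the normalizing constant of each stratum, and their entries are at least $1/Z$.

Replacing $p$ by $p^+$ increases $\mathcal L^0$ by $\sum c_a^0\psi(p_a/p_a^+-1)$, and similarly for $q$. Start from uniform weights. Whenever a ratio $p_a/p_a^+$ or $q_b/q_b^+$ differs from one by more than $\tau/4$, make the corresponding replacement.

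Each replacement gains at least $\tau^2/40$. The objective starts above $-2N\log N$ and never exceeds $\lambda mn$. After polynomially many steps, all ratios are therefore within $\tau/3$ of one. The slack between $\tau/4$ and $\tau/3$, together with the bound $1/Z$, allows each step to be carried out with inverse-polynomial precision.

At termination, set $c_a=c_a^0p_a/p_a^+$ and $d_b=d_b^0q_b/q_b^+$. Then $(p,q)$ is exactly stationary for $\mathcal L$ with these coefficients. Since $(1+\tau)(1-\tau/3)\ge1+\tau/3$, the largest coefficient in each stratum is at $a_i$ or $b_r$. Hence $K_i\le k_i$ and $M_r\le l_r$, and Lemma 2 shows that $(p,q)$ maximizes $\mathcal L$.

All these coefficients lie in $[1/2,2]$ and are within $2\tau$ of one. Both $(p,q)$ and $(p_\lambda,q_\lambda)$ have entries in $[1/Z,1]$. Consequently,

$$
0\le\Lambda(\lambda)-(L+\lambda T)(p,q)\le2\tau N\log Z .
$$

An inverse-polynomial choice of $\tau$ completes the proof. ∎

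For the negative results, assume that (3) fails. Take integers $u,v$ from Lemma 1(ii) with $K=k$ and $M=l$. A *block* consists of $u$ non-diseased and $v$ diseased strata, arranged in four consecutive groups:

1. $l-1$ observations from each diseased stratum;
2. one observation from each non-diseased stratum;
3. one observation from each diseased stratum;
4. the other $k-1$ observations from each non-diseased stratum.

We call the gap between groups 2 and 3 the *center* of the block. Let $P$ and $Q$ be the average weights in groups 2 and 3. Pairs within the block contribute $uvPQ$ to $T$. Given $P$ and $Q$, strict concavity shows that the block's contribution to $L$ is uniquely maximized by equal weights within each group. This contribution is then $uf_k(P)+vf_l(Q)$ plus a constant. Define

$$
\Psi_\lambda(P)=uf_k(P)+\max_Q\{vf_l(Q)+\lambda uvPQ\}.
$$

The inner maximizer $Q(\lambda P)$ is unique and is an increasing function of $\lambda P$.

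**Lemma 3.** *There is $\lambda_*>0$ such that $\Psi_*=\Psi_{\lambda_*}$ has exactly two maximizers $P_-<P_+$.*

*Proof.* By Lemma 1, the critical points of $\Psi_\lambda$ correspond to the positive roots of $\mu(t)=\lambda uv$. This equation is cubic, so there are at most three critical points and at most two maximizers.

Suppose that the maximizer were unique for every $\lambda>0$. It would then be continuous in $\lambda$, and so would the corresponding root $t(\lambda)$. Since $t\le\mu(t)\le klt$, the function $t(\lambda)$ would take every positive value. The identity $\mu(t(\lambda))=\lambda uv$ would make $\mu$ injective, and hence increasing. This contradicts Lemma 1(ii). ∎

**Proof of Theorem 1(ii).** Place two blocks one after the other, so that $m=2u$ and $n=2v$. Pairs from different blocks contribute a constant to $T$. Thus $L+\lambda_*T$ has exactly four maximizers, indexed by the choice of $P_-$ or $P_+$ in each block.

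The two mixed choices have the same value of $T$, so both solve (1) at the same $\delta$. Moreover, $\lambda_*mn\delta-\ell(\delta)/2$ attains its maximum at exactly three values of $\delta$. It is therefore not concave, and $\ell$ is not convex. ∎

**Proof of Theorem 2(ii).** We use the following known result [14]. There is $\varepsilon_0>0$ such that it is NP-hard to approximate the independence number $\iota$ of a graph with $V$ vertices and maximum degree three within an additive error $\varepsilon_0V$. This is equivalent to the usual multiplicative form because $\iota\ge V/4$.

The map $(X,Y)\mapsto(-Y,-X)$ preserves $\ell$ and exchanges $k$ and $l$, so we may assume $l\ge10$. Each vertex will be represented by a block, whose state $P_+$ means that the vertex is selected.

*Step 1: constants.* The following choices do not depend on the graph.

- Put $g=P_+-P_-$. Choose rational numbers $0<\rho\le g^2$ and $0<\eta<\min(g/4,\rho\varepsilon_0/8)$.
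- Choose closed intervals $I_\pm\subset(0,1)$ with rational endpoints and length at most $\eta$, containing $P_\pm$ in their interiors. Fix a rational $\bar P\in I_-$.
- Choose $\kappa>0$ such that $\Psi_*\le\max\Psi_*-\kappa$ outside $I_-\cup I_+$.
- Choose a rational $\lambda\in(0,\lambda_*)$ with $\epsilon:=uv(\lambda_*-\lambda)\le g\kappa/60$.

For a function $\Psi$, write $\Delta[\Psi]=\max_{I_+}\Psi-\max_{I_-}\Psi$. The difference

$$
\Psi_*(P)-\Psi_\lambda(P)=uv\int_\lambda^{\lambda_*}P\,Q(sP)\,ds
$$

is strictly increasing in $P$ and lies in $[0,\epsilon]$. Since $\Delta[\Psi_*]=0$, we have $-\epsilon\le\Delta[\Psi_\lambda]<0$.

*Step 2: the data set.* Number the vertices $1,\dots,V$ and put $D=V^2$. From left to right, place:

- blocks $1,\dots,V$;
- $D$ complete non-diseased strata;
- a first empty region;
- $D^5$ complete non-diseased strata;
- a second empty region.

For each edge $xy$, add a diseased stratum with one observation at the center of block $x$, one at the center of block $y$, and $l-2$ in the first region. For each vertex $x$, add $\nu_x$ diseased strata, each with one observation at the center of block $x$ and $l-1$ in the second region. The integers $\nu_x$ are chosen in Step 4.

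Let $P_x$ be the value of $P$ in block $x$, and put $D_x=D+u(V-x+1)$. The total non-diseased weight between the center of block $x$ and the first region is $D_x-uP_x$. For $j=1,2$, define

$$
H_j(s_1,\dots,s_j)=\max_{q_1,\dots,q_j}\Big\{\sum_{b=1}^j(\log q_b-\lambda s_bq_b)+(l-j)\log\Big(1-\sum_{b=1}^jq_b\Big)\Big\}.
$$

Write

$$
H_{xy}(P,P')=H_2(D_x-uP,\,D_y-uP'),\qquad \sigma_x(P)=H_1(D^5+D_x-uP)-H_1(D^5+D_x).
$$

Maximizing over all weights with the $P_x$ held fixed gives

$$
\Lambda(\lambda)=C_0+\max_{P_1,\dots,P_V}\Big\{\sum_x\big(\Psi_\lambda(P_x)+\nu_x\sigma_x(P_x)\big)+\sum_{\text{edges }xy}H_{xy}(P_x,P_y)\Big\}.\tag{A8}
$$

Here and below, $C_0,C_1,C_2$ denote numbers that can be computed in polynomial time to any inverse-polynomial accuracy.

*Step 3: the interaction along an edge.* All asymptotic statements refer to $V\to\infty$ and are uniform in the graph and in $P,P'\in[0,1]$. The maximizer defining $H_j$ satisfies

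$$
\frac1{q_b}=\lambda s_b+\frac{l-j}{1-\sum_{b'}q_{b'}}.
$$

Since $s_b\ge D$, we have $q_b=(1+o(1))/(\lambda s_b)$. Therefore $\partial H_j/\partial s_b=-\lambda q_b=-(1+o(1))/s_b$. Differentiating the stationarity equations gives

$$
\frac{\partial^2H_2}{\partial s_1\partial s_2}=-\frac{\lambda^2\omega q_1^2q_2^2}{1+\omega(q_1^2+q_2^2)},\qquad\omega=\frac{l-2}{(1-q_1-q_2)^2}.
$$

Thus the mixed derivative of $H_{xy}$ is $-(1+o(1))J$, where $J=(l-2)u^2\lambda^{-2}D^{-4}$. Integrating it yields

$$
H_{xy}(P,P')=H_{xy}(P,\bar P)+H_{xy}(\bar P,P')-H_{xy}(\bar P,\bar P)-J(P-\bar P)(P'-\bar P)+o(J).
$$

Define

$$
e_x(P)=\sum_{y\text{ adjacent to }x}\{H_{xy}(P,\bar P)-H_{xy}(\bar P,\bar P)\},\qquad \Phi_x=\Psi_\lambda+e_x+\nu_x\sigma_x.
$$

Then $e_x=O(1/D)$, and (A8) becomes

$$
\Lambda(\lambda)=C_1+\max_{P_1,\dots,P_V}\Big\{\sum_x\Phi_x(P_x)-J\sum_{\text{edges }xy}(P_x-\bar P)(P_y-\bar P)\Big\}+o(JV).\tag{A9}
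$$

*Step 4: tuning each vertex.* For large $V$ and $\nu_x=0$, we have $-2\epsilon\le\Delta[\Phi_x]<0$. Also, $\sigma_x(0)=0$ and $\sigma_x'=(1+o(1))uD^{-5}$. The intervals $I_\pm$ are at least $g/2$ apart. Increasing $\nu_x$ by one therefore increases $\Delta[\Phi_x]$ by an amount between $guD^{-5}/3$ and $2uD^{-5}$.

It follows that some $\nu_x\le9\epsilon D^5/(gu)$ brings $\Delta[\Phi_x]$ within $2uD^{-5}$ of $\rho J$. Try $\nu_x=0,1,\dots$, computing $\Delta[\Phi_x]$ within $uD^{-5}$ each time. Stop when the computed value is within $3uD^{-5}$ of $\rho J$.

This takes polynomial time. Indeed, $\Phi_x$ has a bounded Lipschitz constant on $I_\pm$, and evaluating it requires only concave maximizations in one or two variables. The resulting $\nu_x$ satisfies

$$
\Delta[\Phi_x]=\rho J+o(J),\qquad \sup|\Phi_x-\Psi_*|\le\epsilon+O(1/D)+18\epsilon/g\le\kappa/3.\tag{A10}
$$

*Step 5: recovering the independence number.* Suppose that some $P_x$ lies outside $I_-\cup I_+$. By (A10), moving it to $P_-$ increases $\Phi_x$ by at least $\kappa/3$, while the edge terms in (A9) change by $O(J)$. For large $V$, every maximizer in (A9) therefore has all $P_x$ in $I_-\cup I_+$.

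For such a configuration, let $U=\{x:P_x\in I_+\}$. Each product $(P_x-\bar P)(P_y-\bar P)$ is within $4\eta$ of $g^2\,1\{x,y\in U\}$, and there are at most $3V/2$ edges. Put $C_2=C_1+\sum_x\max_{I_-}\Phi_x$, and let $e(U)$ be the number of edges inside $U$. By (A9) and (A10), for large $V$,

$$
\Big|\Lambda(\lambda)-C_2-J\max_U\{\rho|U|-g^2e(U)\}\Big|\le7\eta JV .
$$

Since $\rho\le g^2$, deleting an endpoint of an edge inside $U$ never decreases the expression in braces. Its maximum is therefore $\rho\iota$. An estimate of $\Lambda(\lambda)-C_2$ within $\eta JV$ thus determines $\iota$ within $8\eta V/\rho<\varepsilon_0V$.

*Step 6: passing from $\ell$ to $\Lambda$.* For any data set,

$$
\Lambda(\lambda)=\max_{\delta\ge\widehat\delta}\{\lambda mn\delta-\ell(\delta)/2\}.
$$

The function $\ell$ is nondecreasing on $[\widehat\delta,\delta_{\max})$. To see this, join a maximizer in (1) to the uniform weights by a line segment. Along the segment, $L$ does not decrease and $T$ takes every intermediate value.

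Consider the grid consisting of $\widehat\delta$, where $\ell=0$, and the points $\widehat\delta+j/(mn)\le\delta_{\max}-1/(mn)$ with $j\ge1$. The latter points have $\gamma\ge1/(mn)$. Every $\delta\in[\widehat\delta,\delta_{\max})$ lies at most $2/(mn)$ above a grid point. By monotonicity, values of $\ell$ on the grid with error $N^{1-\theta}$ determine $\Lambda(\lambda)$ within $2\lambda+N^{1-\theta}$.

Let $N_0$ be the size of the data set built above, which is polynomial in $V$. Place $R$ copies of it one after another. The value of $\Lambda$ for the combined data is $R$ times the original value, plus a known constant. We thus obtain the original $\Lambda(\lambda)$ within $2\lambda/R+N_0R^{-\theta}$. For some $R$ polynomial in $V$, this is less than $\eta JV/2$. Computing $C_2$ to the same accuracy and applying Step 5 completes the reduction. ∎

**Proof of Theorem 4.** Because $0<\widehat\delta<1$, the ordered data contain a subsequence $XYX$ or $YXY$. The gradients of the three constraints in (4) are therefore linearly independent at all positive weights. For $\delta\in(\widehat\delta,1)$, a maximizer exists and satisfies

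$$
c_a/p_a=A(X_a),\qquad d_b/q_b=B(Y_b),
$$

where, for some multipliers $\alpha,\beta,\lambda$,

$$
A(z)=\alpha-\lambda\sum_{Y_b>z}q_b,\qquad B(z)=\beta-\lambda\sum_{X_a\le z}p_a .
$$

If $\lambda\le0$, Chebyshev's sum inequality would give $T\le\widehat\delta$. Hence $\lambda>0$.

As $z$ passes $X_a$, the product $AB$ decreases by $\lambda p_aA(X_a)=\lambda c_a$. As $z$ passes $Y_b$, it increases by $\lambda q_bB(Y_b)=\lambda d_b$. Consequently,

$$
A(z)B(z)=\lambda\{t+S(z)\}
$$

for a constant $t$. The nondecreasing function $A$ is positive for $z\ge\min X_a$, and the nonincreasing function $B$ is positive for $z\le\max Y_b$. Thus $t>t_0$. For $Y_b>\min_aX_a$ and $X_a<\max_bY_b$, we obtain

$$
\frac{A(Y_b)}{A(Y_b-)}=1+\frac{d_b}{t+S(Y_b-)},\qquad\frac{B(X_a-)}{B(X_a)}=1+\frac{c_a}{t+S(X_a)}.
$$

Multiplying these ratios shows that every maximizer has the form (5).

Now let $t$ decrease. For $X_a<X_{a'}$, the ratio $p_a(t)/p_{a'}(t)$ does not decrease, and it increases strictly if some $Y_b$ lies between the two observations. Hence the mass of $p(t)$ below any $Y_b$ does not decrease, and it increases strictly if $Y_b$ is the middle of a subsequence $XYX$. The symmetric statement holds for the mass of $q(t)$ above any $X_a$.

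It follows that $T(p(t),q(t))$ is strictly decreasing in $t$. It is less than one and tends to $\widehat\delta$ as $t\to\infty$. By the first part of the proof, it takes every value in $(\widehat\delta,1)$. Each such value determines $t$, and hence the maximizer. ∎

**Proof of Proposition 1.** We treat both statistics together and index all observations by $j$. Let $c_j$ be the coefficient of the $j$th logarithm in (1) or (4). Let $x_j$ be the relative deviation of the $j$th weight from its unconstrained optimum. Then $\sum c_jx_j=0$ over each normalized group, and the statistic is the constrained minimum of $2\sum c_j\psi(x_j)$. The AUC equals

$$
\widehat\delta+\sum_jc_je_jx_j+O(\|x\|^2/N).
$$

Here $e_a=(V^{10}_a-\overline V^{10}_i)/(mk_i)$ for $\ell$ and $e_a=(V^{10}_a-\widehat\delta)/n_x$ for $\ell_0$, and $e_b$ is defined in the same way. In both cases, $e_j=O(1/N)$ and $\sum c_je_j=0$ over each group. The sum $W_*=\sum c_je_j^2$ equals $W$ or $W_0$, respectively.

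By the Glivenko–Cantelli theorem and the law of large numbers, $NW_*$ has a positive limit in probability. Hoeffding's projection [15], applied to the finitely many pairs of strata, gives $(\widehat\delta-\delta_0)/\sqrt W\to N(0,1)$.

Put $t_1=(\delta_0-\widehat\delta)/W_*=O_p(\sqrt N)$. With probability tending to one, the constraint is met by $x=te$ for some $t=t_1+O_p(1)$. The statistic is therefore at most $t_1^2W_*+o_p(1)$.

At the optimum, this bound implies $\|x\|^2=O_p(1)$, so $\sum c_je_jx_j=\delta_0-\widehat\delta+O_p(1/N)$. By (A1), $\psi(x_j)\ge t_1e_jx_j-\psi(-t_1e_j)$. Summing with coefficients $2c_j$ shows that the statistic is at least $t_1^2W_*+o_p(1)$.

The statistic thus equals $(\widehat\delta-\delta_0)^2/W_*+o_p(1)$, which proves both limits. ∎
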